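\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\A{\mathcal{A}}
\def\Hd{\mathcal{H}^{d-1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\supp}{supp}

\title{An area law for the error of gradient density estimation\\ by the method of stationary phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be real analytic on a closed cube in $\R^d$ and let $a$ be a smooth real window. As $\tau\to0$, the power spectrum of $a\exp(iS/\tau)$ converges to the distribution of $\nabla S$ under the weight $a^2$. We determine the size of the error, caustics included. With no assumption on the Hessian of $S$, the Wasserstein distance $W_p$ between the two measures is $O(\tau\log(1/\tau))$ for $p=1$ and $O(\tau^{(2p+1)/(3p)})$ for $1<p<5/2$. In particular $W_2=O(\tau^{5/6})$. For generic analytic $S$ we find the exact leading term. Its coefficient is given by a weighted area of the hypersurface on which the Hessian is singular. The same results hold for the discrete Fourier transform of $N^d$ windowed samples with $\tau\propto1/N$. They also hold at any fixed time for the position density of the Schr\"odinger evolution of $a\exp(iS/\tau)$ in an analytic subquadratic potential. For samples taken without a window we prove $W_1=O(\log N/N)$.
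\end{abstract}

\section{Introduction}
The gradient distribution of a function $S$ is the law of $\nabla S(X)$ at a random point $X$ of its domain. The \emph{wave function method} of Gurumoorthy and Rangarajan reads this law off the power spectrum of $\exp(iS/\tau)$ for small $\tau$. Convergence was proved for planar distance functions in \cite{GR12} and in arbitrary dimension in \cite{GRC}. The error was studied in \cite{GR14}. For $N$ samples in one dimension it is $O(1/N)$ on a fixed interval of frequencies, provided that the interval avoids the values of $S'$ at the end points and at the zeros of $S''$. Higher dimensions were left for future work. In communication theory the limit is known as Woodward's theorem \cite{BM}.

The values of $\nabla S$ at points with singular Hessian form the \emph{caustic}. Ordinary stationary phase fails there. The classical remedy is a separate normal form for each type of singularity \cite{CFU,Dui}, but there is no finite list of types in high dimension, and the Hessian may even be singular everywhere. Phase space methods need no such list. They give weak convergence \cite{LP} and, for very general states, Wasserstein estimates with errors of order $\sqrt\tau$ \cite{GP,CH}. Here we find the true order and the leading constant for analytic $S$, without classifying its singularities.

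\subsection{Main contribution}
Let $S$ be real analytic near $\Omega=[0,1]^d$. A \emph{window} is a real smooth function with compact support in the interior of $\Omega$. For a window $b$ put
\[
F_\tau[b](u)=(2\pi\tau)^{-d/2}\int b(x)e^{i(S(x)-u\cdot x)/\tau}dx,\qquad
\mu_\tau[b]=|F_\tau[b]|^2du,\qquad \nu[b]=(\nabla S)_\#(b^2dx).
\]
Fix a window $a$ with $\int a^2=1$. The probability measures $\mu_\tau=\mu_\tau[a]$ and $\nu=\nu[a]$ are the power spectrum and the gradient distribution. Their distance $W_p$ is the least $L^p$ distance between random variables with these laws. Define
\[
R_1(\tau)=\tau\log(1/\tau),\qquad R_p(\tau)=\tau^{(2p+1)/(3p)}\quad(1<p<5/2).
\]
We answer three questions.
\begin{enumerate}
\item \emph{How large can the error be?} For every analytic $S$ and $1\le p<5/2$ we have $W_p(\mu_\tau,\nu)=O(R_p)$.
\item \emph{What is its leading term?} If $S$ is generic in the sense of Section~\ref{sec:S}, then
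\[
W_1(\mu_\tau,\nu)=\Big(\frac{2}{3\pi}\int_{\det\nabla^2S=0}a^2\,|n\cdot e|\,d\Hd+o(1)\Big)\,\tau\log\frac1\tau .
\]
Here $n$ is the unit normal of the hypersurface and $e$ is a unit null vector of the Hessian. Theorem~\ref{thm:main} gives this formula and its counterpart for $1<p<5/2$.
\item \emph{Do finitely many samples suffice?} Both statements hold for the discrete power spectrum of $N^d$ windowed samples. Without a window, as in \cite{GR14}, we obtain $W_1=O(\log N/N)$ (Theorem~\ref{thm:nowindow}).
\end{enumerate}

\subsection{Brief exposition of the argument}
Smoothing the spectrum at scale $\sigma$ retains only the correlations of the wave function at lags $|z|\le h=\tau/\sigma$. These have the phase $S(x+z/2)-S(x-z/2)$, whereas $\nu$ corresponds to the phase $z\cdot\nabla S(x)$. We construct a change of variables that turns the first phase \emph{exactly} into the second. It exists at scale $r$ outside a set of volume $O(r)$, however small the eigenvalues of the Hessian are. Consequently only a volume $O(h)$ contributes to the smoothed error. The estimate is local, and it shows that sets of zero $(d-1)$-dimensional measure do not affect the leading term. For generic $S$ this leaves only folds, where the Airy function gives the constant.

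\subsection{Significance of the result}
\begin{enumerate}
\item For analytic $S$ we obtain the higher dimensional error bounds sought in \cite{GR14}. They concern the output of the FFT itself, and no frequencies are excluded. By duality, the $L^1$ error of a sliding histogram of width $\alpha$ is at most $CW_1/\alpha$.
\item No caustic gives a slower rate than the fold. This differs from the high moments of the intensity, which are governed by higher singularities \cite{Berry}.
\item The results carry over to the semiclassical Schr\"odinger equation after caustics have formed (Theorem~\ref{thm:schr}). For the position density of analytic WKB states, the order $\sqrt\tau$ in $W_2$ improves to the sharp order $\tau^{5/6}$.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Principal notation}
\begin{tabular}{|l|l|}\hline
$H,\ \B$ & Hessian of $S$ and the set where it is singular\\
$e,\ n,\ \gamma$ & null vector, normal and cubic coefficient at a fold point\\
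$\rho(x)$ & radius on which $H$ is regular\\
$\sigma,\ h=\tau/\sigma$ & smoothing scale in frequency and the corresponding lag\\
$\omega$ & $\min(\tau/\sigma,\ \tau^2/\sigma^{5/2})$\\
$\eps$ & the Airy scale $\tau^{2/3}$\\ \hline
\end{tabular}
\end{table}

Throughout, $0<\tau\le1/2$, $0<\sigma\le1$ and $1\le p<5/2$. Constants never depend on $\tau$ or $\sigma$. The lemmas are proved in Appendix~\ref{app}.

\section{Nature of the function $S$ and of its critical set}\label{sec:S}
Let $H=\nabla^2S$ and $\B=\{x\in\Omega:\det H(x)=0\}$. A point $x\in\B$ is a \emph{fold point} if $\ker H(x)$ is spanned by a unit vector $e$ with $\gamma:=\frac12\partial_e^3S(x)>0$. Then $\partial_e\det H(x)\ne0$. So near $x$ the set $\B$ is a hypersurface whose unit normal $n$ satisfies $n\cdot e\neq0$, and $\nabla S$ embeds it as a hypersurface with normal $e$. For a window $b$, the weighted area of the fold points in a set $E$ is
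\[
\A_p(E;b)=\int_E b^2\,\gamma^{(p-1)/3}\,|n\cdot e|\,d\Hd .
\]
We call $S$ \emph{generic} if $\Hd$-almost every $x\in\B$ is a fold point and is the only point of $\B$ with gradient $\nabla S(x)$. In that case $\det H\not\equiv0$, so $\Hd(\B)<\infty$ by analyticity \cite[\S3.4]{Fed}.

\begin{lemma}[Genericity Lemma]\label{lem:gen}
For every analytic $S$ and almost every polynomial $Q$ of degree at most $5$, the function $S+Q$ is generic.
\end{lemma}

The next two lemmas hold for all analytic $S$. Fix $r_0\in(0,1)$ such that $S$ is holomorphic on the complex balls of radius $2r_0$ about the points of $\Omega$. For $x\in\Omega$ let $\rho(x)$ be the supremum of the $r\le r_0$ with the following property. On the complex ball of radius $r$ about $x$ there are holomorphic matrix functions $A_1,\dots,A_d$, real at real points, such that
\begin{equation}\label{eq:A}
\partial_kH=A_k^TH+HA_k,\qquad \|A_k\|\le1/r .
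\end{equation}
Put $\rho(x)=0$ if there is no such $r$. Restricting to smaller balls shows that $\rho$ is $1$-Lipschitz. It is positive off $\B$, where we can take $A_k=\frac12H^{-1}\partial_kH$.

\begin{lemma}[Thin Set Lemma]\label{lem:thin}
For all $r>0$, the part of $\{x\in\Omega:\rho(x)<r\}$ inside any ball of radius $R\le1$ has volume at most $CrR^{d-1}$. The constant depends only on $S$.
\end{lemma}

\begin{lemma}[Mean Value Lemma]\label{lem:mv}
Let $0<r<\rho(x_0)$. There is a holomorphic map $\Phi(x,z)$ on $|x-x_0|<r/4$, $|z|<cr$, real at real points and even in $z$, such that $|\Phi(x,z)-x|\le C|z|^2/r$ and
\[
S(\Phi+z/2)-S(\Phi-z/2)=z\cdot\nabla S(x).
\]
The constants $c,C>0$ depend only on $d$.
\end{lemma}

Lemma~\ref{lem:mv} plays the role of Kuranishi's change of variables for pseudodifferential operators, but it does not require $H$ to be invertible. Its proof uses Moser's path method \cite{Moser}.

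\section{Bound on the smoothed error}
Let $\chi$ be smooth and supported in the unit ball. Put $K(u)=(2\pi)^{-d}\int\chi(w)e^{-iu\cdot w}dw$ and $K_\sigma=\sigma^{-d}K(\cdot/\sigma)$. With $h=\tau/\sigma$ and $x_\pm=x\pm hw/2$, define
\[
E[\theta](u)=\frac1{(2\pi\sigma)^d}\iint\chi(w)\theta(x)\Big\{b(x_+)b(x_-)e^{i(S(x_+)-S(x_-))/\tau}-b(x)^2e^{iw\cdot\nabla S(x)/\sigma}\Big\}e^{-iu\cdot w/\sigma}dx\,dw .
\]
Expanding $|F_\tau[b]|^2$ gives $E[1]=K_\sigma*(\mu_\tau[b]-\nu[b])$.

We often use the following bound. Write a function $m(y,y')$ as a Fourier integral and let $\|m\|_A$ be the $L^1$ norm of its coefficient. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{equation}\label{eq:mult}
\Big\|(2\pi\tau)^{-d}\iint m(y,y')\phi(y)\overline{\phi(y')}e^{-iu\cdot(y-y')/\tau}dy\,dy'\Big\|_{L^1(du)}\le\|m\|_A\|\phi\|_2^2 .
\end{equation}
The norm $\|\cdot\|_A$ is invariant under affine changes of variables. Suppose that $q\in C_c^\infty(\R^{2d})$ vanishes to order $k$ on the diagonal. Passing to the variables $(y+y')/2$ and $(y-y')/h$ gives
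\begin{equation}\label{eq:diag}
\|q(y,y')\,\chi((y-y')/h)\|_A\le Ch^k .
\end{equation}

\begin{lemma}[Local Error Lemma]\label{lem:local}
There is $C_0=C_0(d)\ge2$ with the following property. Let $x_0\in\Omega$ and $C_0h\le r\le\delta\le r_0$. Let $\theta$ be supported in $|x-x_0|\le r/16$, with $|\partial^\alpha\theta|\le C_\alpha r^{-|\alpha|}$. Let $b$ be real, with $|\partial^\alpha b|\le\delta^{-|\alpha|}$ for $|\alpha|\le d+1$.
\begin{enumerate}
\item If $r=C_0h$ or $r<\rho(x_0)$, then $\|E[\theta]\|_1\le Cr^d(h/r)^2$.
\item If $h^2\le\sigma$, then $\|E[\theta]\|_1\le Cr^d(h^2/\sigma+h^2/\delta^2)$.
\end{enumerate}
The constant $C$ depends only on $S$, $\chi$ and the $C_\alpha$.
\end{lemma}

\begin{theorem}\label{thm:smooth}
For every analytic $S$ and every window $b$,
\begin{equation}\label{eq:smooth}
\|K_\sigma*(\mu_\tau[b]-\nu[b])\|_1\le C\omega,\qquad \omega=\min(\tau/\sigma,\ \tau^2/\sigma^{5/2}).
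\end{equation}
More precisely, let $U\subset\Omega$ be an open neighborhood of $\supp b$ such that $|\{x\in U:\rho(x)<r\}|\le Lr$ for all small $r$. Then
\begin{equation}\label{eq:loc}
\|K_\sigma*(\mu_\tau[b]-\nu[b])\|_1\le C\|b\|_\infty^2L\,\omega+C'h^2,
\end{equation}
where $C$ depends only on $S$ and $\chi$, while $C'$ may also depend on $b$, $U$ and $L$.
\end{theorem}

\begin{proof}
Normalize $\|b\|_\infty=1$. Choose $\delta$ so small that $b$ satisfies the bounds of Lemma~\ref{lem:local} and that $U$ contains the $2\delta$-neighborhood of $\supp b$. The left side of \eqref{eq:loc} is bounded, so we may assume $C_0h\le\delta$.

The function $r(x)=\max(C_0h,\min(\rho(x)/2,\delta))$ is $1$-Lipschitz. Take a Whitney partition of unity $\{\theta_j\}$ on the $h$-neighborhood of $\supp b$ \cite[\S1.4]{Hor}. Each $\theta_j$ is as in Lemma~\ref{lem:local}, with center $x_j$ and scale $r_j=r(x_j)$, and the supporting balls have bounded overlap. Use part 1 of the lemma when $r_j\ge\sqrt\sigma$ and part 2 otherwise. With $\ell=\max(h,\sqrt\sigma)$, summation gives
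\[
\|E[1]\|_1\le Ch^2\int_U\frac{dx}{\max(\rho,\ell)^2}+\frac{Ch^2}{\delta^2}.
\]
The integral equals $\int_\ell^\infty2r^{-3}|\{x\in U:\rho<r\}|\,dr\le2L/\ell+C'$. Since $h^2/\ell=\omega$, we obtain \eqref{eq:loc}. By Lemma~\ref{lem:thin} a finite $L$ always exists. Finally $h^2\le\omega$ when $h\le1$, and \eqref{eq:smooth} is trivial when $h>1$.
\end{proof}

\section{Transport distance and the discrete power spectrum}
We convert \eqref{eq:smooth} into a coupling with a smooth version of the dyadic transport bounds of \cite{DSS,FG}. For this purpose choose $K\ge0$ with $\int K=1$. Sums over $\sigma$ run over $\sigma=2^j\tau\le1$, $j\ge0$.

\begin{lemma}[Transport Lemma]\label{lem:tr}
For probability measures $\alpha,\beta$ and fixed $R$,
\[
W_p(\alpha,\beta)\le C\Big(\tau+\sum_\sigma\sigma\|K_\sigma*(\alpha-\beta)\|_1^{1/p}\Big)+2\Big(\int_{|u|>R}|u|^p\,d(\alpha+\beta)\Big)^{1/p}.
\]
\end{lemma}

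Outside any fixed neighborhood of $\nabla S(\supp b)$, integration by parts gives $|F_\tau[b](u)|\le C_M\tau^M(1+|u|)^{-M}$ for all $M$. So the last term is $O(\tau^\infty)$ in our applications, and we omit it. Summing geometric series gives
\begin{equation}\label{eq:sums}
\sum_\sigma\sigma\omega^{1/p}\le CR_p,\qquad \tau+\sum_\sigma\sigma h^{2/p}=o(R_p).
\end{equation}
For $p=1$, each scale between $\tau$ and $\eps=\tau^{2/3}$ contributes $\tau$ to the first sum. For $1<p<5/2$, the term with $\sigma=t\eps$ is $R_p\min(t^{1-1/p},t^{1-5/(2p)})$, so the sum is concentrated at $\sigma\approx\eps$.

Now fix $B>\max_{k}\max_\Omega|\partial_kS|$. Following \cite{GR14}, sample at the centers $y_m$ of the $N^d$ cubes of side $1/N$ in $\Omega$, and take $\tau=B/(\pi N)$. The \emph{discrete power spectrum} $\mu_N^D$ is the probability measure on the points $2\pi\tau k$, $k\in\mathbb Z^d\cap[-N/2,N/2)^d$, with weights proportional to
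\[
\Big|\sum_ma(y_m)e^{iS(y_m)/\tau}e^{-2\pi ik\cdot y_m}\Big|^2 .
\]

\begin{lemma}[Aliasing Lemma]\label{lem:alias}
For a window $a$ we have $W_p(\mu_N^D,\mu_\tau)=O(\tau)$.
\end{lemma}

\section{Evaluation of the power spectrum near a fold}
Let
\[
G(v)=\pi\big[v\Ai(-v)^2+\Ai'(-v)^2\big],\qquad\text{so that}\qquad G'(v)=\pi\Ai(-v)^2 .
\]
Let $J=G-\sqrt{v_+}$, and let $J_1,J_2$ be its first and second primitives vanishing at $-\infty$. All of these decay faster than exponentially at $-\infty$.

\begin{lemma}[Airy Lemma]\label{lem:airy}
As $v\to+\infty$,
\begin{equation}\label{eq:J}
J=-\frac{\cos(\frac43v^{3/2})}{4v}+O(v^{-5/2}),\qquad J_1=O(v^{-3/2}),\qquad J_2=O(v^{-1/2}).
\end{equation}
If $V\ge1$ is a zero of $J$ and $|f^{(k)}|\le t^{-k}$ for $0\le k\le3$, then
\begin{equation}\label{eq:test}
\Big|\int_{-\infty}^VfJ'\,dv\Big|\le C\big[\min(t^{-1},t^{-5/2})+V^{-1/2}t^{-2}+V^{-3/2}t^{-1}\big].
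\end{equation}
\end{lemma}

The universal constants of the area law are
\[
\kappa_1=\frac2{3\pi},\qquad \kappa_p=2\int_\R|v-G(v)^2|^p\,G'(v)\,dv\quad(p>1).
\]
The integral converges by \eqref{eq:J}. Put $I_0(\zeta)=1_{\zeta>0}/(2\sqrt\zeta)$, $I_\tau(\zeta)=\tau^{-1/3}G'(\zeta/\eps)$ and $Y(\zeta)=\tau J_1(\zeta/\eps)$. Then
\begin{equation}\label{eq:Y}
Y''=I_\tau-I_0,\qquad |Y'|\le\frac{C\tau}{\eps+|\zeta|},\qquad |Y|\le\frac{C\tau^2}{(\eps+|\zeta|)^{3/2}},\qquad\|Y\|_1\le C\tau^{5/3}.
\end{equation}

\begin{lemma}[Fold Lemma]\label{lem:fold}
Let the window $b$ be supported in a sufficiently small neighborhood of a fold point. Near $\nabla S(\supp b)$ there are coordinates $(y,\zeta)$ in which $y$ is the nearest point of the local caustic $\{\zeta=0\}$, and $|\nabla\zeta|=\gamma^{-1/3}$ on that caustic. There is a smooth compactly supported $w(y,\zeta)$ such that
\[
\nu[b]=wI_0\,d\zeta\,dy,\qquad \mu_\tau[b]-\nu[b]=wY''\,d\zeta\,dy+\mathcal R,
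\]
\[
w(y,0)\,dy=(\nabla S)_\#\big(2\gamma^{-1/3}b^2|n\cdot e|\,d\Hd|_\B\big).
\]
The remainder satisfies $\int f\,d\mathcal R=O(\tau)$ uniformly over $1$-Lipschitz $f$ with $|f(0)|\le1$. It also satisfies $\|K_\sigma*\mathcal R\|_1=O(\tau^{2/3})$ when $\sigma/\eps$ stays in a compact subset of $(0,\infty)$.
\end{lemma}

In the next lemma each window may come with its own phase. This freedom is used only in Section~\ref{sec:schr}.

\begin{lemma}[Separated Folds Lemma]\label{lem:sep}
Let $b_1,\dots,b_M$ be windows as in Lemma~\ref{lem:fold}, for phases $S_j$ with critical sets $\B_j$. Suppose that the sets $\nabla S_j(\supp b_j)$ are pairwise disjoint, and let $\Gamma_j\subset\B_j\cap\supp b_j$ be compact. Let $\nu_0\ge0$ have compact support and a bounded density near each $\nabla S_j(\Gamma_j)$. Suppose that $\nu=\nu_0+\sum\nu[b_j]$ has mass one, and put $\mu^\sharp=\nu_0+\sum\mu_\tau[b_j]$. Then, as $\tau\to0$,
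\[
\kappa_p\sum_j\A_p(\Gamma_j;b_j)-o(1)\le\Big(\frac{W_p(\mu^\sharp,\nu)}{R_p}\Big)^p\le\kappa_p\sum_j\A_p(\B_j;b_j)+o(1).
\]
\end{lemma}

\section{Approximation error of the wave function method}

\begin{theorem}\label{thm:main}
Let $S$ be real analytic near $\Omega$, let $a$ be a window with $\int a^2=1$, and let $1\le p<5/2$. Then $W_p(\mu_\tau,\nu)=O(R_p(\tau))$. If $S$ is generic, then
\begin{equation}\label{eq:law}
\lim_{\tau\to0}\Big(\frac{W_p(\mu_\tau,\nu)}{R_p(\tau)}\Big)^p=\kappa_p\int_\B a^2\,\gamma^{(p-1)/3}\,|n\cdot e|\,d\Hd .
\end{equation}
Both statements also hold for $\mu_N^D$ with $\tau=B/(\pi N)$.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:smooth}, Lemma~\ref{lem:tr} and \eqref{eq:sums}. Lemma~\ref{lem:alias} transfers both statements to $\mu_N^D$. It remains to prove \eqref{eq:law}.

Fix $0<\vartheta<1$. By genericity and inner regularity, there are disjoint compact sets $\Gamma_1,\dots,\Gamma_M$ that exhaust $\B\cap\supp a$ up to $\Hd$-measure less than $\vartheta$ and have two properties. Each lies in a neighborhood to which Lemma~\ref{lem:fold} applies, and none of their points shares its gradient with another point of $\B$.

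Choose smooth real $\eta_0,\dots,\eta_M$ with $\sum\eta_j^2=1$ and with $\eta_j=1$ near $\Gamma_j$ for $j\ge1$. We take the supports of $\eta_1,\dots,\eta_M$ so close to the $\Gamma_j$ that their images under $\nabla S$ are disjoint. Put $b_j=\eta_ja$ and $\nu_0=\nu[b_0]$. No point of $\B\cap\supp b_0$ is mapped into $\nabla S(\Gamma_j)$. By compactness and the inverse function theorem, $\nu_0$ has bounded density near that set. Hence Lemma~\ref{lem:sep} applies, and both of its bounds are within $C\vartheta$ of the right side of \eqref{eq:law}.

We now compare $\mu_\tau$ with $\mu^\sharp$. The kernel
\[
a(y)a(y')-\sum_{j\ge0}b_j(y)b_j(y')=\tfrac12a(y)a(y')\sum_{j\ge0}(\eta_j(y)-\eta_j(y'))^2
\]
vanishes to second order on the diagonal. So \eqref{eq:mult} and \eqref{eq:diag} give $\|K_\sigma*(\mu_\tau-\sum_{j\ge0}\mu_\tau[b_j])\|_1\le C_\vartheta h^2$.

The compact set $\B\cap\supp b_0$ has $\Hd$-measure less than $\vartheta$. Cover it by finitely many open balls whose radii satisfy $\sum R_i^{d-1}\le C\vartheta$. (For $d=1$ the set is empty.) On a small neighborhood $U$ of $\supp b_0$, the function $\rho$ is bounded away from zero outside these balls. By Lemma~\ref{lem:thin}, estimate \eqref{eq:loc} holds for $b_0$ with $L=C\vartheta$. Thus
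\[
\|K_\sigma*(\mu_\tau-\mu^\sharp)\|_1\le C\vartheta\,\omega+C_\vartheta h^2,
\]
with $C$ independent of $\vartheta$. Lemma~\ref{lem:tr} and \eqref{eq:sums} give $W_p(\mu_\tau,\mu^\sharp)\le(C\vartheta^{1/p}+o(1))R_p$. Apply the triangle inequality, let $\tau\to0$, and then let $\vartheta\to0$.
\end{proof}

The rates are attained in every dimension. For example, $S=(x_1-\frac12)^3/3+\sum_{k\ge2}x_k^2/2$ is generic, and the right side of \eqref{eq:law} is $\kappa_p\int_{x_1=1/2}a^2$.

\begin{theorem}\label{thm:nowindow}
Let $S$ be real analytic near $\Omega$, and define $\mu_N^D$ and $\nu$ with $a=1_\Omega$. Then $W_1(\mu_N^D,\nu)=O(\log N/N)$.
\end{theorem}

\begin{proof}
We first show that $K_\sigma*(\mu_N^D-\nu)$ has $L^1$ norm $O(h)$ on the torus $(\R/2B\mathbb Z)^d$. We may assume that $h$ is small. Note that $Nh\ge B/\pi$. Extend the samples $\phi=e^{iS/\tau}$ periodically. On the torus,
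\[
K_\sigma*\mu_N^D(u)=(2BN)^{-d}\sum\chi((y-y')/h)\,\phi(y)\overline{\phi(y')}\,e^{-iu\cdot(y-y')/\tau},
\]
where the sum is over pairs of grid points with midpoint $x\in[0,1)^d$.

Let $\theta$ be a cutoff at scale $h$ that vanishes within distance $h$ of $\partial\Omega$ and equals $1$ beyond distance $2h$. Split the sum with $\theta(x)$ and $1-\theta(x)$. The function $1-\theta$ is a sum of $O(h^{1-d})$ periodic bumps at scale $h$. Each contributes $O(h^d)$, by the proof of \eqref{eq:mult} with Parseval's identity for Fourier series. The corresponding part of $\nu$ has mass $O(h)$.

In the other part, each of the $O((Nh)^d)$ lags $z=y-y'$ gives a Riemann sum for the integral $\int\theta(x)e^{i(S(x+z/2)-S(x-z/2))/\tau}dx$. All derivatives of this phase are $O(Nh)$. In the Poisson summation formula we can therefore integrate by parts $d+1$ times in the term with frequency $2\pi Nl$, $l\ne0$. That term is $O(h(Nh|l|)^{-d-1})$. Replacing all the sums by integrals thus costs $O(h)$.

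What remains is the periodization of $E[\theta]$ with $b=1$. Repeat the partition in the proof of Theorem~\ref{thm:smooth}, with $\rho$ replaced by $\min(\rho,\operatorname{dist}(\cdot,\partial\Omega))$. The sublevel sets of this function still have volume $O(r)$. Part 1 of Lemma~\ref{lem:local} applies to each $\theta\theta_j$ and gives $\|E[\theta]\|_1=O(h)$.

The proof of Lemma~\ref{lem:tr} works unchanged on the torus, so the distance $W_1$ there is $O(R_1)$. Finally let $\eta$ be a cutoff supported in $(-B,B)^d$ and equal to $1$ on $\supp\nu$. For $1$-Lipschitz $f$ with $f(0)=0$,
\[
\int f\,d(\mu_N^D-\nu)\le\int\big(\eta f+C(1-\eta)\big)\,d(\mu_N^D-\nu).
\]
The last integrand is Lipschitz on the torus, with a constant independent of $f$. The theorem follows by duality.
\end{proof}

\section{Application to the Schr\"odinger equation}\label{sec:schr}
Let the potential $\mathcal V$ be real analytic on $\R^d$, with every derivative of order at least two bounded. Let $S$ and $a$ be as in Theorem~\ref{thm:main}, and consider
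\[
i\tau\partial_t\psi=-\tfrac12\tau^2\Delta\psi+\mathcal V\psi,\qquad\psi(0)=ae^{iS/\tau}.
\]
Fix $t$. Let $(X(x),\Xi(x))$ be the position and momentum at time $t$ of the classical trajectory that starts at $(x,\nabla S(x))$. These points form an analytic Lagrangian manifold $\Lambda$.

Near any point of $\Lambda$, the function $y=\lambda X-\Xi$ is a coordinate for all but finitely many real $\lambda$, because its Jacobian determinant does not vanish at $\lambda=i$. The form $X\cdot dy$ is closed on $\Lambda$. Hence $X=\nabla\tilde S(y)$ with $\tilde S$ analytic, and $a^2dx=\tilde a^2dy$ with $\tilde a=a|dx/dy|^{1/2}$. We define fold points, $\gamma$ and the measure $\tilde a^2|n\cdot e|\,d\Hd$ in these charts. They do not depend on $\lambda$, since $dy=-d\Xi$ on $\ker dX$. Genericity is defined as in Section~\ref{sec:S}, with $X$ in place of $\nabla S$.

\begin{theorem}\label{thm:schr}
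Let $\nu_t=X_\#(a^2dx)$ and $1\le p<5/2$. Then $W_p(|\psi(t)|^2,\nu_t)=O(R_p(\tau))$. If $X$ is generic, then \eqref{eq:law} holds for these two measures, with the integral taken over the fold points of $\Lambda$.
\end{theorem}

\begin{proof}
Write $\psi=\psi(t)$ and let $\eta^w$ denote Weyl quantization. We use the standard description of $\psi$ as a Lagrangian state \cite{MF,Dui}. Microlocally away from the image $\Lambda_a$ of $\supp a$ it is $O(\tau^\infty)$, also with polynomial weights. If the real symbol $\eta$ is supported in a small neighborhood of a point of a chart, then
\begin{equation}\label{eq:lag}
|\eta^w\psi|^2=|F_\tau[b+\tau b']|^2+O(\tau^2)\quad\text{in }L^1,\qquad b=\eta\tilde a .
\end{equation}
Here $F_\tau$ is formed with $\tilde S$, and $b'$ is complex, smooth, compactly supported and independent of $\tau$.

Take finitely many such $\eta_j$ with $\sum\eta_j^2=1$ near $\Lambda_a$. We claim that
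\begin{equation}\label{eq:claim}
\Big\|K_\sigma*\Big(|\psi|^2-\sum_j\mu_\tau[b_j]\Big)\Big\|_1\le Ch^2 .
\end{equation}
Test against $f=K_\sigma(-\,\cdot)*g$ with $|g|\le1$, so that $\|f\|_{C^2}\le C\sigma^{-2}$. Taylor's formula and Schur's test give $[\eta^w,f]=-i\tau\nabla f\cdot(\nabla_\xi\eta)^w+O(h^2)$. A second commutator gives $[\eta^w,[\eta^w,f]]=O(h^2)$ in operator norm. Also $\sum(\eta_j^w)^2\psi=\psi+O(\tau^2)$. The identity $2PfP=P^2f+fP^2-[P,[P,f]]$ now shows that $|\psi|^2$ can be replaced by $\sum|\eta_j^w\psi|^2$ at a cost $O(h^2)$.

Expand \eqref{eq:lag}. The cross term with $\operatorname{Im}b'$ has a kernel that vanishes on the diagonal, so it costs $O(\tau h)$ by \eqref{eq:diag}. The cross term with $\operatorname{Re}b'$ is $\frac\tau2(\mu_\tau[b+\operatorname{Re}b']-\mu_\tau[b-\operatorname{Re}b'])$. By \eqref{eq:smooth} we can replace $\mu_\tau$ by $\nu$ in it at a cost $O(\tau h)$. As $\tau\le h$, this proves \eqref{eq:claim} up to an additional term $\tau\lambda_1$, where $\lambda_1$ is a fixed signed measure.

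For a Schwartz function $f$, Egorov's theorem for Weyl symbols \cite{BR} gives $\int f|\psi|^2=\int f\,d\nu_t+O(\tau^2)$. There is no term of order $\tau$ because $a$ is real, which makes the initial Wigner function even in $\tau$. Comparing this with \eqref{eq:smooth} at each fixed $\sigma$ shows that $\lambda_1=0$. This proves \eqref{eq:claim}.

The upper bound follows from \eqref{eq:claim}, \eqref{eq:smooth} and Lemma~\ref{lem:tr}. In the generic case choose $\Gamma_j\subset\Lambda$ and $\eta_0,\dots,\eta_M$ as in the proof of Theorem~\ref{thm:main}, and extend the cutoffs to phase space. Subdivide $\eta_0$ by a quadratic partition of unity into charts that does not depend on $\vartheta$. Estimate \eqref{eq:loc} applies to each piece of $\eta_0$ with $L=C\vartheta$. Together with \eqref{eq:claim}, this gives $\|K_\sigma*(|\psi|^2-\mu^\sharp)\|_1\le C\vartheta\omega+C_\vartheta h^2$. Lemmas~\ref{lem:tr} and~\ref{lem:sep} then give \eqref{eq:law} as before.
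\end{proof}

\section{Discussion}
For generic analytic functions, the leading error of the windowed wave function method comes from the folds alone. In $W_1$ the interference fringes along the caustic contribute equally at every scale between $\tau$ and $\tau^{2/3}$. When the weighted area is positive, the order $1/N$ found in \cite{GR14} away from the caustic therefore becomes exactly $\log N/N$ on the whole frequency space. For $1<p<5/2$ the scale $\tau^{2/3}$ dominates.

We have not determined the leading constant for nongeneric $S$, or for samples without a window, where diffraction at $\partial\Omega$ also contributes. The restriction $p<5/2$ comes from \eqref{eq:sums}, and we do not know whether it is necessary.

\appendix
\section{Proofs of the lemmas}\label{app}

\subsection{Proof of the Genericity Lemma}
The $3$-jets with singular Hessian that are not folds form a semialgebraic set of codimension at least $2$. The pairs of $2$-jets with equal gradients and two singular Hessians form one of codimension $d+2$. Polynomials of degree at most $5$ realize all $3$-jets at one point and all pairs of $2$-jets at two distinct points. By parametric transversality, for almost every $Q$ the corresponding points and pairs of points lie in countably many manifolds of dimension at most $d-2$. These sets and their projections to $\Omega$ are $\Hd$-null. \qed

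\subsection{Proof of the Thin Set Lemma}
Call a family of sets depending on $r$ \emph{thin} if it satisfies the bound of the lemma. Only small $r$ needs to be considered.

\emph{Step 1. If $f\not\equiv0$ is analytic, then $\{r|\nabla f|\ge|f|\}$ is thin.} By compactness we may work near one point. Choose a basis of directions such that $f$ is not identically zero on any of the corresponding lines through this point. Apply the Weierstrass preparation theorem in one of these directions. On every nearby parallel line, with parameter $s$, it gives $|\partial_sf/f|\le C+\sum_{j\le m}|s-s_j|^{-1}$ with $m$ fixed. So $|\partial_sf|\ge c|f|/r$ only on a set of length $O(r)$. Now apply Fubini's theorem in each direction.

\emph{Step 2. If $g\not\equiv0$ is analytic, then for $x$ outside a thin set}
\begin{equation}\label{eq:g}
g(x)\ne0,\qquad|g(x')-g(x)|\le\tfrac12|g(x)|\quad\text{for complex }x'\text{ with }|x'-x|\le cr .
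\end{equation}
By compactness there is $m$ such that $\sum_{|\alpha|\le m}|\partial^\alpha g|$ is bounded away from zero on $\Omega$. Apply Step 1 to those $\partial^\alpha g$, $|\alpha|<m$, that are not identically zero. Outside a thin set we get $|\partial^\alpha g(x)|\le r^{-|\alpha|}|g(x)|$ for $|\alpha|\le m$, and hence $|g(x)|\ge c'r^m$. Taylor's formula of order $m$ now gives \eqref{eq:g}.

Let $\mathcal L(x)$ be the matrix of the linear map $A\mapsto A^TH(x)+H(x)A$. Let $\mathcal L^+(x)$ be this matrix augmented by the columns $\partial_1H,\dots,\partial_dH$. Outside a thin set, \eqref{eq:g} holds for every minor of $H$ and of $\mathcal L^+$ that is not identically zero. Fix such an $x$. It suffices to show that $\rho(x)\ge c''r$.

\emph{Step 3. The equation in \eqref{eq:A} has a solution of norm $O(1/r)$ at $x$.} Conjugate by a fixed orthogonal matrix so that $H(x)=\operatorname{diag}(\lambda_i)$ with $|\lambda_1|\ge\dots\ge|\lambda_d|$. Let $q$ be the rank of $H(x)$ and let $M=\partial_kH(x)$. By \eqref{eq:g} and Cauchy's estimate, the exterior powers satisfy
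\[
\|\partial_k(\wedge^iH)(x)\|\le C\|\wedge^iH(x)\|/r\le C|\lambda_1\cdots\lambda_i|/r,
\]
and this is unaffected by the conjugation.

Take $i\le q$ and $j\ge i$. The minor with rows $1,\dots,i$ and columns $1,\dots,i-1,j$ has derivative $\lambda_1\cdots\lambda_{i-1}M_{ij}$ if $j>i$. If $j=i$, its derivative is $\lambda_1\cdots\lambda_i\sum_{l\le i}M_{ll}/\lambda_l$. By induction on $i$, we get $|M_{ij}|\le C|\lambda_i|/r$. For $i,j>q$, the minor with rows $1,\dots,q,i$ and columns $1,\dots,q,j$ shows that $M_{ij}=0$. Set $A_{ii}=M_{ii}/(2\lambda_i)$ and $A_{ij}=M_{ij}/\lambda_i$ for $i\le q$ and $j>i$, and let the other entries vanish. This is the required solution.

\emph{Step 4. Extension to a complex ball.} By Step 3, the matrices $\mathcal L(x)$ and $\mathcal L^+(x)$ have the same rank $q'$. All larger minors of $\mathcal L^+$ vanish at $x$, and hence identically. If $q'=0$, take $A_k=0$.

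Otherwise choose a minor $\Delta$ of $\mathcal L$ of order $q'$ with the largest modulus at $x$. Wherever $\Delta\ne0$, Cramer's rule solves the full system. The entries of the solution are $0$ or $\pm\Delta'/\Delta$, where $\Delta'$ is obtained by replacing one column of $\Delta$ by $\partial_kH$. At $x$, the column $\partial_kH$ is a combination of the columns of $\mathcal L$ with coefficients $O(1/r)$. By maximality, $|\Delta'(x)|\le C|\Delta(x)|/r$. By \eqref{eq:g}, the quotient is holomorphic and $O(1/r)$ on the complex ball of radius $cr$. \qed

\subsection{Proof of the Mean Value Lemma}
Rescale so that $x_0=0$ and $r=1$. All dot products are bilinear. By the symmetry of third derivatives and \eqref{eq:A}, the $k$-th component of $(z\cdot\nabla)Hz$ is $z\cdot(\partial_kH)z=2(A_kz)\cdot Hz$. Thus
\[
(z\cdot\nabla)Hz=P(x,z)Hz,
\]
where $P$ is holomorphic, linear in $z$, and $O(|z|)$. For $|x|<1/2$, $|s|\le1/2$ and small $z$, let $M(s)$ solve $M'=P(x+sz,z)M$ with $M(0)=I$. Then $M=I+O(|z|)$ and
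\[
H(x+sz)z=M(s)H(x)z .
\]
In what follows, integrals are over $s\in[-\frac12,\frac12]$. Put $f_t(x)=\int z\cdot\nabla S(x+tsz)\,ds$. Then $f_0=z\cdot\nabla S(x)$ and $f_1=S(x+z/2)-S(x-z/2)$. Moreover
\[
\nabla_xf_t=N_tH(x)z,\qquad\partial_tf_t=z\cdot Q_tH(x)z,\qquad N_t=\int M(ts)\,ds,\quad Q_t=\int sM(ts)\,ds .
\]
We have $N_t=I+O(|z|)$ and $Q_t=O(|z|)$. So the holomorphic vector field $v_t=-(Q_tN_t^{-1})^Tz$ is $O(|z|^2)$ and satisfies $\partial_tf_t+v_t\cdot\nabla_xf_t=0$. Replacing $z$ by $-z$ replaces $M(s)$ by $M(-s)$, so $v_t$ is even in $z$. For $|x|<1/4$ and $|z|<c$, the flow of $v_t$ exists up to $t=1$, and $f_t$ is constant along it. Its time-one map is $\Phi$. \qed

\subsection{Proof of the Local Error Lemma}
If $g$ is supported in the unit ball, then for every $v$,
\begin{equation}\label{eq:FL1}
\int\Big|\sigma^{-d}\int g(w)e^{iw\cdot(v-u)/\sigma}dw\Big|\,du\le C\|g\|_{C^{d+1}} .
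\end{equation}

Suppose first that $r=C_0h$. Apply \eqref{eq:mult} with $m=\theta((y+y')/2)\chi((y-y')/h)$, which has $\|m\|_A\le C$, and with $\phi=be^{iS/\tau}$ restricted to $|y-x_0|\le r$. This bounds the first half of $E[\theta]$ by $Cr^d$. The second half is at most $\|K\|_1\|\theta\|_1\le Cr^d$.

Suppose next that $r<\rho(x_0)$. If $C_0$ is large and $|z|\le h$, Cauchy's estimates show that $\Phi(\cdot,z)$ is a diffeomorphism of the real ball of radius $r/8$ about $x_0$ onto a set containing $\supp\theta$. Substitute $x\mapsto\Phi(x,hw)$ in the first half of $E[\theta]$. This gives
\[
E[\theta](u)=(2\pi\sigma)^{-d}\iint\chi(w)\big[q(x,hw)-q(x,0)\big]e^{iw\cdot(\nabla S(x)-u)/\sigma}dx\,dw,
\]
where
\[
q(x,z)=\theta(\Phi)\,b(\Phi+z/2)\,b(\Phi-z/2)\det\partial_x\Phi .
\]
The function $q$ is even in $z$, and $|\partial_z^\alpha q|\le Cr^{-|\alpha|}$ for $|\alpha|\le d+1$. So the bracket has $C^{d+1}$ norm $O(h^2/r^2)$ in $w$. Apply \eqref{eq:FL1} and integrate in $x$. This proves part 1.

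For part 2, write $S(x_+)-S(x_-)=hw\cdot\nabla S(x)+T(x,w)$. The remainder $T$ is $O(h^3)$ together with its $w$-derivatives, and $h^3/\tau=h^2/\sigma\le1$. Hence $b(x_+)b(x_-)e^{iT/\tau}-b(x)^2$ has $C^{d+1}$ norm $O(h^2/\sigma+h^2/\delta^2)$ in $w$. Apply \eqref{eq:FL1} again. \qed

\subsection{Proof of the Transport Lemma}
Start two random walks with laws $\alpha$ and $\beta$. At stage $j=0,1,\dots$, a walk that is still active takes an independent step with density $K_{\sigma_j}$, where $\sigma_j=2^j\tau\le1$. Let $\alpha_j$ and $\beta_j$ be the densities of the active walks after this step. Stop the first walk at $u$ with probability $\min(\alpha_j,\beta_j)/\alpha_j$, and the second with probability $\min(\alpha_j,\beta_j)/\beta_j$.

The stopped parts have the same distribution. By induction, $\alpha_j-\beta_j=K_{\sigma_j}*\dots*K_{\sigma_0}*(\alpha-\beta)$. So the probability of remaining active after stage $j$ is at most $m_j=\|K_{\sigma_j}*(\alpha-\beta)\|_1$. Each step is independent of the past. By Minkowski's inequality, the total displacement has $L^p$ norm at most $C(\tau+\sum\sigma_jm_j^{1/p})$.

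Couple the stopped walks through their common final position, and couple the others arbitrarily. The starting points of the latter contribute at most $2Rm^{1/p}$ plus the stated tail term, where $m$ is the last $m_j$. The last $\sigma_j$ exceeds $1/2$, so $2Rm^{1/p}$ is absorbed in the sum. \qed

\subsection{Proof of the Aliasing Lemma}
Let $\phi=ae^{iS/\tau}$ have Fourier coefficients $\hat\phi(k)$ on $\Omega$, and put $\tilde\mu=\sum_{k\in\mathbb Z^d}|\hat\phi(k)|^2\delta_{2\pi\tau k}$. For $|k|_\infty\ge N/2$ we have $|2\pi\tau k|_\infty\ge B$, so integration by parts gives $|\hat\phi(k)|\le C_M|k|^{-M}$. By Poisson summation, $\int(1+|u|^p)\,d|\mu_N^D-\tilde\mu|=O(\tau^\infty)$.

The characteristic function of $\mu_\tau$ at $z/\tau$ is $\int\phi(x+z)\overline{\phi(x)}\,dx$. That of $\tilde\mu$ is the periodization of this function in $z$. The two agree when $|z|\le c:=\operatorname{dist}(\supp a,\partial\Omega)$. So $K_\sigma*(\tilde\mu-\mu_\tau)=0$ for $\sigma\ge\tau/c$, and Lemma~\ref{lem:tr} gives the result. \qed

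\subsection{Proof of the Airy Lemma}
Let $\xi=\frac23v^{3/2}$ and $\xi'=\xi-\pi/4$. The standard expansions \cite{Olver} are
\begin{align*}
\sqrt\pi\,v^{1/4}\Ai(-v)&=\cos\xi'+\tfrac5{72\xi}\sin\xi'+O(\xi^{-2}),\\
\sqrt\pi\,v^{-1/4}\Ai'(-v)&=\sin\xi'+\tfrac7{72\xi}\cos\xi'+O(\xi^{-2}).
\end{align*}
They give the formula for $J$, as well as $G'=O(v^{-1/2})$ and $G''=\cos2\xi+O(v^{-3/2})$. Airy's equation gives $2J-4vJ'=G'''$. Integrating from $-\infty$, we find
\[
6J_1=4vJ+G'',\qquad 10J_2=4vJ_1+G' .
\]
This proves \eqref{eq:J}.

For \eqref{eq:test} with $t\le1$, split the integral at a zero $V_0\le V$ of $J$ comparable to $\min(V,t^{-2})$. The part below $V_0$ is at most $\int_{-\infty}^{V_0}|J'|\le C/t$. If $V$ is at most a constant times $t^{-2}$, we take $V_0=V$ and are done. Otherwise two integrations by parts bound the remaining part by $C(t^{-1}V_0^{-3/2}+t^{-2}V_0^{-1/2})\le C/t$.

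For $t\ge1$, put $V_0=\min(t,V)$ and write
\[
\int_{-\infty}^VfJ'=-(f'J_1)(V)+\int_{V_0}^Vf''J_1+(f''J_2)(V_0)-\int_{-\infty}^{V_0}f'''J_2 .
\]
Each term satisfies the required bound by \eqref{eq:J}. \qed

\subsection{Proof of the Fold Lemma}
We use the uniform Airy expansion of \cite{CFU}, in the form given in \cite[Theorems 7.7.18 and 7.7.19]{Hor}. It provides smooth real functions $\zeta,\beta$ and smooth functions $g_0,g_1$ of $u$ such that, uniformly near $\nabla S(\supp b)$,
\[
F_\tau[b]=e^{i\beta/\tau}\Big\{\tau^{-1/6}(g_0+O(\tau))\Ai(-\zeta/\eps)+\tau^{1/6}(g_1+O(\tau))\Ai'(-\zeta/\eps)\Big\}+O(\tau).
\]
The local caustic is $\{\zeta=0\}$, and for $\zeta>0$ the two critical values of $S(x)-u\cdot x$ are $\beta\pm\frac23\zeta^{3/2}$. Since $F_\tau[b]$ is negligible away from $\nabla S(\supp b)$, we may cut off $g_0$ and $g_1$ near that set.

Let $x_0\in\B$ and $u=\nabla S(x_0)+se$ with $s>0$ small. The critical points are $x_0\pm\sqrt{s/\gamma}\,e+O(s)$, and their critical values differ by $\frac43\gamma^{-1/2}s^{3/2}+O(s^2)$. Hence $\nabla\zeta=\gamma^{-1/3}e$ on the caustic, and $(y,\zeta)$ are coordinates.

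Both Airy terms are bounded in $L^2$. We also have $2\pi(\Ai\Ai')(-v)=-G''$ and $\pi\Ai'(-v)^2=vG'+\frac12G'''$. Squaring the expansion therefore gives
\[
\mu_\tau[b]=\big(wI_\tau+\tau w_1I_\tau'+\tau^2w_2I_\tau''\big)\,d\zeta\,dy+O(\tau),
\]
where $w,w_1,w_2$ are smooth and compactly supported, and the error is measured in $L^1((1+|u|)du)$. Letting $\tau\to0$ and using \eqref{eq:smooth} and \eqref{eq:Y}, we get $\nu[b]=wI_0\,d\zeta\,dy$.

The functions $I_\tau$ and $\tau I_\tau'$ are bounded in $L^1_{\rm loc}$. So one integration by parts proves the first bound on $\mathcal R$. For the second, test against $f$ with $|\partial_\zeta^kf|\le C\eps^{-k}$ for $k\le3$. The $w_2$ term is $O(\tau^2\eps^{-2})$. The $w_1$ term equals
\[
-\tau\iint\partial_\zeta(fw_1)\,I_0\,d\zeta\,dy-\tau\iint\partial_\zeta^3(fw_1)\,Y\,d\zeta\,dy .
\]
The first integral is $O(\eps^{-1/2})$, as one sees by splitting at $\zeta=\eps$ and integrating by parts for $\zeta>\eps$. The second is $O(\eps^{-3}\tau^{5/3})$. All three contributions are $O(\tau^{2/3})$.

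Finally, parametrize a neighborhood of $\B$ by $x=x_0+te(x_0)$. The volume element is $(|n\cdot e|+O(t))\,dt\,d\Hd$, and $\zeta(\nabla S(x))=\gamma^{2/3}t^2+O(t^3)$. Computing the weak limit of $s^{-1/2}\nu[b]|_{\{\zeta<s\}}$ as $s\to0$ in both systems of coordinates identifies $w(y,0)\,dy$. \qed

\subsection{Proof of the Separated Folds Lemma}
We omit the index $j$ when working in one chart. Extend the parametrization $\zeta\mapsto u(y,\zeta)$ of each normal line to all $\zeta\in\R$, with bounded derivatives. Measures written in $(y,\zeta)$ are understood as push-forwards under this map. We have $|\partial_\zeta u|=\gamma^{1/3}+O(|\zeta|)$. By Lemma~\ref{lem:fold}, the integral of $\gamma^{p/3}w(y,0)\,dy$ over the image of a set $E\subset\B$ is $2\A_p(E;b)$.

For the lower bounds, fix a small $\vartheta>0$ and choose smooth functions $\lambda_j(y)$ with $0\le\lambda_j\le(1-\vartheta)\gamma^{p/3}$, the upper bound being attained on $\nabla S_j(\Gamma_j)$. We take their supports so small that $\nu_0$ has bounded density near them and that they avoid the sets $\nabla S_i(\supp b_i)$, $i\neq j$, and each other. Below, $\zeta_1>0$ is a further small parameter.

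\medskip\noindent\textbf{Case (i): $p=1$.} Let $f$ be $1$-Lipschitz with $|f(0)|\le1$. On each normal line,
\[
\int fwY''\,d\zeta=-\int\partial_\zeta f\,wY'\,d\zeta+\int\partial_\zeta(f\partial_\zeta w)\,Y\,d\zeta .
\]
Suppose that $w$ vanishes for $|\zeta|\ge\zeta_0$. By \eqref{eq:Y} and Lemma~\ref{lem:fold},
\begin{equation}\label{eq:p1}
\int f\,d(\mu_\tau[b]-\nu[b])=-\iint_{|\zeta|\le\zeta_0}\partial_\zeta f\;w(y,0)\,Y'\,d\zeta\,dy+O(\tau).
\end{equation}
The mean of $|\cos|$ is $2/\pi$. So \eqref{eq:J} gives
\[
\int_{|\zeta|\le\zeta_0}|Y'|\,d\zeta=\frac{\tau}{2\pi}\log\frac1\eps+O(\tau)=\frac{R_1}{3\pi}+O(\tau).
\]
Since $|\partial_\zeta f|\le\gamma^{1/3}+O(|\zeta|)$, the upper bound follows by Kantorovich duality.

For the lower bound, let $k(v)=\arcsin(\sin\frac43v^{3/2})/(2\sqrt v)$ between two of its zeros, a large fixed one $V_0$ and one near $\zeta_1/\eps$. Let $k=0$ elsewhere. On its support, $k'=\operatorname{sgn}\cos(\frac43v^{3/2})+O(v^{-3/2})$. Put $f_j=\eps\lambda_j(y)k(\zeta/\eps)$. If $V_0$ is large and $\zeta_1$ and $\tau$ are small, then $\sum f_j$ is $1$-Lipschitz. For $i\ne j$, the integral of $f_j$ against $\mu_\tau[b_i]-\nu[b_i]$ is $O(\tau^\infty)$. For $i=j$, formula \eqref{eq:p1} gives
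\[
\frac{R_1}{3\pi}\int\lambda_j\,w_j(y,0)\,dy+O(\tau).
\]
Let $\tau\to0$ and then $\vartheta\to0$.

\medskip\noindent\textbf{Case (ii): $1<p<5/2$.} Let $V$ be the largest zero of $J$ below $\zeta_1/\eps$, so that $\eps V\to\zeta_1$. Define
\[
\tilde w(y)=\min_{0\le\zeta\le\zeta_1}w(y,\zeta),\qquad D=\tilde w\,Y''\,1_{\zeta<\eps V}\,d\zeta\,dy,\qquad\mu'=\nu+\sum_jD_j .
\]
The measure $\mu'$ is nonnegative by the choice of $\tilde w$. It has mass one because $Y'(\eps V)=0$. We first show that
\begin{equation}\label{eq:model}
\lim_{\zeta_1\to0}\ \limsup_{\tau\to0}\ W_p(\mu^\sharp,\mu')/R_p=0 .
\end{equation}

Let $Z=\mu_\tau[b]-\nu[b]-D$ and $t=\sigma/\eps$. The norm $\|K_\sigma*Z\|_1$ is computed by testing $Z$ against functions with $|\partial_\zeta^kf|\le C\sigma^{-k}$ for $k\le3$. Apply \eqref{eq:test} to $D$ on each normal line, and \eqref{eq:smooth} to the rest. This gives
\[
\|K_\sigma*Z\|_1\le C\omega+C_{\zeta_1}h^2,
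\]
with $C$ independent of $\zeta_1$. By \eqref{eq:sums} and the remark after it, the scales with $t\notin[1/t_0,t_0]$ contribute at most $(Ct_0^{-c}+o(1))R_p$ in Lemma~\ref{lem:tr}, for some $c>0$.

For $t\in[1/t_0,t_0]$, write $Z=\mathcal R+qY''\,d\zeta\,dy$ with $q=w-\tilde w1_{\zeta<\eps V}$. Integrate by parts twice on either side of $\eps V$. We have $|q|\le C\zeta_1$ for $|\zeta|\le\zeta_1/2$. Outside this interval, $Y$ is $O(\tau^2)$ both uniformly and in $L^1$, for fixed $\zeta_1$. Hence
\[
\|K_\sigma*Z\|_1\le C\zeta_1\sigma^{-2}\|Y\|_1+O(\tau^{2/3})\le(C_{t_0}\zeta_1+o(1))\,\tau^{1/3}.
\]
Letting $\tau\to0$, then $\zeta_1\to0$, then $t_0\to\infty$ proves \eqref{eq:model}. It remains to estimate $W_p(\mu',\nu)$.

\emph{Upper bound.} The map $\zeta\mapsto\eps G(\zeta/\eps)^2$ carries $I_\tau1_{\zeta<\eps V}$ to $I_01_{\zeta<\eps V}$. Move the mass $\tilde wI_\tau1_{\zeta<\eps V}$ along the normal lines by this map, and leave all other mass in place. Since $R_p^p=\eps^p\tau^{1/3}$, dominated convergence bounds the cost by
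\[
R_p^p\Big(\frac{\kappa_p}2\sum_j\int\gamma^{p/3}w_j(y,0)\,dy+o(1)\Big),
\]
as required.

\emph{Lower bound.} We first construct dual potentials on the line. Fix a large zero $V_0$ of $J$. Let $T(v)=G(v)^2$ for $v\le V_0$ and $T(v)=v$ for $v\geq V_0$. This is an increasing bijection of $\R$ onto $(0,\infty)$. With $c(v)=|v|^p$, put
\[
\varphi(v)=-\int_v^\infty c'(s-T(s))\,ds,\qquad\varphi^c(v')=\inf_v\big(c(v-v')-\varphi(v)\big).
\]
Since $T$ and $c'$ increase, the infimum for $v'=T(v_0)$ is attained at $v_0$. Both $\varphi$ and $\varphi^c$ vanish on $[V_0,\infty)$. Hence
\[
\int\varphi G'+\int\varphi^cI_0=\int_{-\infty}^{V_0}|v-G^2|^p\,G'\,dv .
\]
The function $\varphi$ is positive far to the left. Cutting it off there does not decrease $\varphi^c$ and changes $\int\varphi G'$ arbitrarily little. So we may assume that $\varphi$ and $\varphi^c$ are continuous and compactly supported, and that the sum of the two integrals exceeds $\kappa_p/2-\vartheta$.

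Define $f=\eps^p\sum_j\lambda_j(y)\varphi(\zeta/\eps)$ and $g=\eps^p\sum_j\lambda_j(y)\varphi^c(\zeta/\eps)$. Both are $O(\eps^p)$. They are supported in a layer $\Pi$ of width $O(\eps)$, which has mass $O(\tau^{1/3})$ under $\mu'$ and under $\nu$. We claim that
\[
f(u)+g(u')\le|u-u'|^p+o(\eps^p)\big(1_\Pi(u)+1_\Pi(u')\big).
\]
This is clear if neither point lies in $\Pi$, or if $|u-u'|\ge C\eps$ with $C$ large. Otherwise both points lie in one chart, $\lambda_j(y')=\lambda_j(y)+o(1)$, and $|u-u'|\ge(\gamma^{1/3}-o(1))|\zeta-\zeta'|$. The claim then follows from $\varphi(v)+\varphi^c(v')\le|v-v'|^p$.

Integrate the claim against an optimal coupling of $\mu'$ and $\nu$. We have $\nu_0(\Pi)=O(\eps)=o(\tau^{1/3})$ and $\tilde w=w(y,0)+O(\zeta_1)$. Therefore
\[
\frac{W_p(\mu',\nu)^p}{R_p^p}\ge\Big(\frac{\kappa_p}2-\vartheta\Big)\sum_j\int\lambda_j\,w_j(y,0)\,dy-C_\vartheta\zeta_1-o(1).
\]
Let $\tau\to0$, then $\zeta_1\to0$ using \eqref{eq:model}, and finally $\vartheta\to0$. \qed

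\end{document}
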